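# A Short Proof of Unique Solvability for the Time-Dependent Zero-Order Coefficient in a Linear Bi-Flux Diffusion Equation

Claude

*Autonomous unpublished manuscript*

**Keywords:** Bi-flux equation, Fourier method, Integrating factor, Inverse problem

**2010 AMS:** 35R30, 35A02

**Abstract.** Tekin and Çetin showed that, for small times, the total mass determines the time-dependent zero-order coefficient of a linear bi-flux diffusion equation. We give a short linear proof of their theorem. We assume an $H^4$ initial state satisfying the boundary conditions, a source that has two continuous space derivatives and vanishes at the endpoints, and a compatible non-vanishing $C^1$ measurement. The classical integrating factor, applied to the differentiated measurement, gives one scalar linear Cauchy problem, and one inequality controls all the series involved. The argument also gives the exact interval of existence. The solution is classical for positive times, and we determine when it is classical up to the initial time.

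## 1. Introduction

In the bi-flux model of anomalous diffusion [1], a fraction $\beta$ of the particles obeys Fick's law, while the remaining particles form a second current that produces a fourth-order term. With a linear reaction, the concentration $Z$ satisfies

$$Z_\tau+AZ=k(\tau)Z+h(\chi,\tau),\qquad AZ:=aZ_{\chi\chi\chi\chi}-bZ_{\chi\chi}, \tag{1.1}$$

in $\Pi_T=[0,1]\times[0,T]$. Here $a=\beta(1-\beta)R$ and $b=\beta D$, with $R,D>0$ and $0<\beta<1$. The inverse problem (IP) is to find the pair $\{Z,k\}$ from (1.1), the initial condition

$$Z(\chi,0)=z_0(\chi), \tag{1.2}$$

the boundary conditions

$$Z(0,\tau)=Z(1,\tau)=Z_{\chi\chi}(0,\tau)=Z_{\chi\chi}(1,\tau)=0, \tag{1.3}$$

and the measurement

$$\int_0^1Z(\chi,\tau)\,d\chi=m(\tau). \tag{1.4}$$

With $h_{int}(\tau)=\int_0^1h(\chi,\tau)\,d\chi$, the differentiated form of the measurement is

$$m'+\int_0^1AZ\,d\chi=km+h_{int}. \tag{1.5}$$

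Tekin and Çetin write the IP as a system of integral equations for $k$ and the Fourier coefficients of $Z$. Their main theorem [2, Theorem 3.2] states that this system has a unique solution for small $T$. Their proof treats $Z$ and $k$ together as a fixed point of a quadratic map in a product Banach space. It requires estimates for both components, an invariant ball, and Lipschitz estimates on that ball.

The corresponding problem for second-order equations has a long history; see, for instance, [3–7]. The substitution $r=\exp(-\int_0^\tau k)$, which we use, is a standard device in that literature. The closest arguments are those of Koshkin and Ramm [5] for abstract evolution equations and of Kerimov and Ismailov [6] for the heat equation. Both insert the substitution into the undifferentiated measurement and solve a linear Volterra equation for $r$ by iteration. To recover $k=-r'/r$, they must then show that $r$ is differentiable, which they deduce from differentiability of the free term and the kernel. In [5, Proposition 2.2] the latter is a hypothesis, and the conclusion is a mild solution with $k\in L_2$.

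We insert the substitution into (1.5) instead. This gives a linear equation for $r'$ itself, so $k$ is continuous by construction and no kernel has to be formed or differentiated. The nonlinear estimates of [2] and the regularity step for $r$ in [5, 6] both disappear. The estimate that remains comes from the inequality $\int_0^\tau Ke^{-K(\tau-s)}ds\le1$ for $K>0$. We use two space derivatives of $h$, where [2] assumes four.

One reading of the theorem in [2] needs a correction. That paper identifies solutions of the system with solutions of the IP that are of class $C^{4,1}$ on the closed rectangle. This regularity always holds for $\tau>0$, but under the stated hypotheses it can fail at $\tau=0$. Corollary 3.2 gives the necessary and sufficient condition.

Section 2 derives the equivalent linear problem. Section 3 proves the theorem, discusses classical solutions and gives two examples. An independent appendix gives a short proof of the convergence theorem of [8], the opening article of the journal issue that contains [2].

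## 2. Formulation of an Equivalent Linear Problem

The data are given on an interval $[0,T_0]$, and $0<T\le T_0$ throughout. We assume:

- **A₁** $z_0\in H^4(0,1)$ and $z_0(0)=z_0(1)=z_0''(0)=z_0''(1)=0$;
- **A₂** $h\in C^{2,0}(\Pi_{T_0})$ and $h(0,\tau)=h(1,\tau)=0$;
- **A₃** $m\in C^1[0,T_0]$ has no zeros, and $m(0)=\int_0^1z_0\,d\chi$.

The conditions on $z_0$ and $m$ are those of [2], and the condition on $h$ is weaker.

Let $\mu_n=n\pi$ and $y_n=\sqrt2\sin(\mu_n\chi)$, $n\ge1$. These functions form an orthonormal basis of $L_2[0,1]$. Put

$$K_n=a\mu_n^4+b\mu_n^2,\quad z_{0n}=(z_0,y_n),\quad h_n(\tau)=(h(\cdot,\tau),y_n),\quad w_n=(1,y_n)=\frac{\sqrt2\,(1-(-1)^n)}{\mu_n}.$$

For $Z=\sum_nZ_n(\tau)y_n$, the system (3.4)–(3.5) of [2], written coefficient by coefficient, is

$$Z_n(\tau)=z_{0n}e^{-K_n\tau}+\int_0^\tau e^{-K_n(\tau-s)}\big(k(s)Z_n(s)+h_n(s)\big)\,ds,\qquad n\ge1, \tag{2.1}$$

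$$mk=m'-h_{int}+\sum_{n}w_nK_nZ_n. \tag{2.2}$$

**Definition 2.1.** *A solution of the system on $[0,T]$ consists of functions $k,Z_1,Z_2,\ldots\in C[0,T]$ satisfying (2.1)–(2.2) at every point. As in [2], we write $Z\in B_T$ if $\sum_n\big(\mu_n^4\|Z_n\|_{C[0,T]}\big)^2<\infty$.*

Integration by parts gives

$$(Av,y_n)=K_n(v,y_n)\quad\text{if } v\in H^4(0,1)\text{ and } v=v''=0\text{ at }0\text{ and }1. \tag{2.3}$$

Hence $(K_nz_{0n})\in\ell^2$ by Bessel's inequality, and clearly $(w_n)\in\ell^2$. Likewise $h_n=-\mu_n^{-2}(h_{\chi\chi},y_n)$, so the numbers $M_n=\max_{[0,T_0]}|h_n|$ are $O(n^{-2})$.

For $r\in C[0,T]$ define

$$U_n[r](\tau)=z_{0n}e^{-K_n\tau}+\int_0^\tau e^{-K_n(\tau-s)}h_n(s)r(s)\,ds,$$

$$F[r]=\frac1m\Big((h_{int}-m')\,r-\sum_nw_nK_nU_n[r]\Big).$$

Since $\int_0^\tau K_ne^{-K_n(\tau-s)}ds\le1$, we have

$$K_n\big|U_n[r](\tau)-z_{0n}e^{-K_n\tau}\big|\le M_n\max_{[0,\tau]}|r|. \tag{2.4}$$

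Thus $\big(K_n\|U_n[r]\|_{C[0,T]}\big)\in\ell^2$. By the Cauchy–Schwarz inequality, the series in $F[r]$ converges uniformly, so $F[r]\in C[0,T]$.

The map $F$ is affine. Write $F[r]=f+Lr$, with $f=F[0]$ and $L$ linear. Then (2.4) gives

$$|(Lr)(\tau)|\le C\max_{[0,\tau]}|r|,\qquad C=\frac{\max|h_{int}-m'|+\sum_n|w_n|M_n}{\min|m|}, \tag{2.5}$$

where the extrema in $C$ are taken over $[0,T_0]$.

**Lemma 2.2.** *Under A₁–A₃, the formulas $k=-r'/r$ and $Z_n=U_n[r]/r$ define a bijection from the positive solutions $r\in C^1[0,T]$ of*

$$r'=f+Lr,\qquad r(0)=1, \tag{2.6}$$

*onto the solutions of the system (2.1)–(2.2) on $[0,T]$.*

*Proof.* The mutually inverse relations $r=\exp(-\int_0^\tau k)$ and $k=-r'/r$ match the functions $k\in C[0,T]$ with the positive functions $r\in C^1[0,T]$ such that $r(0)=1$. Equation (2.1) is equivalent to

$$Z_n'+K_nZ_n=kZ_n+h_n,\qquad Z_n(0)=z_{0n}. \tag{2.7}$$

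After multiplication by $r$, the differential equation reads $(rZ_n)'+K_n\,rZ_n=rh_n$. So (2.1) holds exactly when $rZ_n=U_n[r]$. In that case, (2.2) multiplied by the non-vanishing function $-r/m$ is $r'=F[r]$. □

## 3. Unique Solvability of the IP

The following statement contains [2, Theorem 3.2] for the system.

**Theorem 3.1.** *Assume A₁–A₃. For all sufficiently small $T$, the system (2.1)–(2.2) has a unique solution, and $\{Z,k\}\in B_T\times C[0,T]$.*

*More precisely, (2.6) has a unique solution $r\in C^1[0,T_0]$. The conclusion above holds whenever $r>0$ on $[0,T]$. For every other $T\le T_0$, the system has no solution.*

*Proof.* Put $g=1+\int_0^\tau f\,ds$ and $Jv=\int_0^\tau Lv\,ds$. Then (2.6) is equivalent to the equation $(I-J)r=g$ in $C[0,T]$. By (2.5) and induction,

$$|(J^jv)(\tau)|\le\frac{(C\tau)^j}{j!}\,\|v\|_{C[0,T]},$$

so $I-J$ has the inverse $\sum_{j\ge0}J^j$. Hence (2.6) has exactly one solution on each $[0,T]$. Since $(Lv)(\tau)$ depends only on the values of $v$ on $[0,\tau]$, this solution is the restriction of the solution $r$ on $[0,T_0]$.

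By Lemma 2.2, the system has exactly one solution if $r>0$ on $[0,T]$, and none otherwise. The first case occurs for small $T$ because $r(0)=1$. Finally, $a\mu_n^4|Z_n|\le K_n|U_n[r]|/\min_{[0,T]}r$, so $Z\in B_T$ by (2.4). □

We now return to the differential problem. Call $\{Z,k\}$ a *regular solution* of the IP if

$$k\in C[0,T],\qquad Z\in C(\Pi_T)\cap C^{4,1}\big([0,1]\times(0,T]\big),$$

condition (1.2) holds, and (1.1), (1.3), (1.4) hold for $\tau>0$.

**Corollary 3.2.** *Assume A₁–A₃.*

*(i) The regular solutions of the IP are exactly the solutions of the system (2.1)–(2.2). The same is true with (1.5) in place of (1.4). In particular, there is a unique regular solution for small $T$.*

*(ii) A regular solution satisfies $Z\in C^{4,1}(\Pi_T)$ if and only if*

$$z_0\in C^4[0,1],\qquad z_0^{(4)}(0)=z_0^{(4)}(1)=0. \tag{3.1}$$

*Proof.* (i) Let $\{Z,k\}$ have the stated regularity and satisfy (1.1)–(1.3). As in [2], put $Y=(Z,1)-m$. Then $Y(0)=0$, and integration of (1.1) gives

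$$Y'-kY=km+h_{int}-m'-(AZ,1),\qquad\tau>0.$$

Thus (1.4) and (1.5) are equivalent. By (2.3), the coefficients $Z_n=(Z,y_n)$ satisfy (2.7), and hence (2.1). Parseval's identity gives $(AZ,1)=\sum_nw_nK_nZ_n$, so (1.5) is (2.2) for $\tau>0$. This series converges uniformly on $[0,T]$, because $Z_n=U_n[\rho]/\rho$ with $\rho=\exp(-\int_0^\tau k)$. Therefore (2.2), if it holds for $\tau>0$, also holds at $\tau=0$.

Conversely, take a solution of the system. Since $Z\in B_T$, we have $Z\in C^{3,0}(\Pi_T)$, and (1.2)–(1.3) hold. By (2.4) and (2.7), on each interval $[\delta,T]$ with $\delta>0$,

$$\mu_n^4|Z_n|+|Z_n'|\le c\,\big(K_n|z_{0n}|e^{-K_n\delta}+M_n\big),$$

where $c$ does not depend on $n$. The right side is summable. Termwise differentiation gives the required regularity, and (2.7) gives (1.1). The preceding paragraph then yields (1.5) and (1.4).

(ii) At $\chi=0,1$ and for $\tau>0$, equations (1.1), (1.3) and A₂ give $Z_{\chi\chi\chi\chi}=0$. So $Z\in C^{4,1}(\Pi_T)$ implies (3.1).

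Now assume (3.1). By (1.1), it suffices to show that $Z_{\chi\chi\chi\chi}$ extends continuously to $\tau=0$. By (2.4), $rZ_{\chi\chi\chi\chi}$ differs from

$$v(\cdot,\tau)=\sum_n\mu_n^4z_{0n}e^{-K_n\tau}y_n$$

by a series that converges uniformly on $\Pi_T$ and vanishes at $\tau=0$.

Let $\varphi$ be the odd $2$-periodic extension of $z_0^{(4)}$. It is bounded and uniformly continuous by (3.1), and $(\varphi,y_n)=\mu_n^4z_{0n}$. Let $P_\tau$ and $Q_\tau$ be the functions on $\mathbb R$ with Fourier transforms $e^{-a\tau\xi^4}$ and $e^{-b\tau\xi^2}$. Comparing Fourier coefficients gives $v(\cdot,\tau)=P_\tau*Q_\tau*\varphi$. Each of the two families consists of $L_1$-preserving dilates of a Schwartz function with integral $1$, and is therefore an approximate identity. Hence

$$\|v(\cdot,\tau)-\varphi\|_\infty\le\|P_1\|_{L_1}\|Q_\tau*\varphi-\varphi\|_\infty+\|P_\tau*\varphi-\varphi\|_\infty\to0\qquad(\tau\to0).\qquad\square$$

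**Example 3.3.** Let $z_0=\chi^4-2\chi^3+\chi$, $h=0$ and $m=1/5$. These data satisfy A₁–A₃ and all the hypotheses of [2], but $z_0^{(4)}=24$. For small $T$ the IP has a unique regular solution. There is no $T>0$ for which it has a solution in $C^{4,1}(\Pi_T)$.

**Example 3.4.** Let $z_0=6\sin3\pi\chi-\sin\pi\chi$, $h=0$ and $m=2/\pi$. Then $L=0$, and (2.6) gives

$$r(\tau)=2e^{-K_3\tau}-e^{-K_1\tau}.$$

The IP has a regular solution on $[0,T]$ exactly when $T<\ln2/(K_3-K_1)$. Thus a restriction on $T$ is necessary even for analytic data.

## 4. Conclusion

Under A₁–A₃, the integrating factor turns the nonlinear system of [2] into the scalar linear problem (2.6). Existence, uniqueness and membership in $B_T\times C[0,T]$ then follow from (2.4) and a Neumann series. The solution exists up to, but not including, the first zero of $r$. It is classical for positive times, and it is classical on the closed rectangle exactly when (3.1) holds.

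## Appendix. The Convergence Theorem of [8]

Yılmaz and Kayacan consider the system $H(x)\le0$, equivalently $H(x)_+=0$, for a $C^1$ map $H:\mathbb R^n\to\mathbb R^n$. They obtain $\tilde H(x,\varepsilon)$ by applying $t\mapsto t\,\psi(t/\varepsilon)$ to each component of $H(x)$. Here $\psi(u)=0$ for $u<-1$, $\psi(u)=1$ for $u>1$, and on $[-1,1]$ the function $\psi$ is either

$$\tfrac12+\tfrac14(3u-u^3)\qquad\text{or}\qquad\tfrac12+\tfrac1{16}(15u-10u^3+3u^5).$$

Their algorithm takes $x^{j+1}$ to be a minimizer of a positive multiple of $\|\tilde H(\cdot,\varepsilon^j)\|^2$. It stops when $\|H(x^{j+1})_+\|$ is below a positive tolerance. Theorem 2.8 of [8] asserts convergence to a solution under the two hypotheses below, which we need only for the initial parameter $\varepsilon^0$.

**Proposition A.1.** *Suppose that the Jacobian $\tilde H'(x,\varepsilon^0)$ is invertible for every $x$ and that $\{x:\|\tilde H(x,\varepsilon^0)\|\le\|\tilde H(x^0,\varepsilon^0)\|\}$ is bounded. Then $x^1$ exists, $H(x^1)\le0$, and the algorithm stops at this exact solution.*

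*Proof.* The sublevel set is compact, so a minimizer $x^1$ exists. At this point $\tilde H'^{\,T}\tilde H=0$, and invertibility gives $\tilde H(x^1,\varepsilon^0)=0$; this step is also used in [8, Theorem 2.4]. Both choices of $\psi$ are nondecreasing with $\psi(0)=1/2$, so $t\,\psi(t/\varepsilon^0)>0$ for $t>0$. Hence no component of $H(x^1)$ is positive. □

Termination in one step reflects the strength of the invertibility hypothesis and the use of exact minimizers.

## References

[1] L. Bevilacqua, M. Jiang, A. Silva Neto, A.C.R. Galeão, *An evolutionary model of bi-flux diffusion processes*, J. Braz. Soc. Mech. Sci. Eng., **38**(5) (2016), 1421–1432.

[2] İ. Tekin, M.A. Çetin, *Identification of the solely time-dependent zero-order coefficient in a linear bi-flux diffusion equation from an integral measurement*, Fundam. J. Math. Appl., **6**(3) (2023), 170–176.

[3] A.I. Prilepko, V.V. Solov'ev, *On the solvability of inverse boundary value problems for the determination of the coefficient preceding the lower derivative in a parabolic equation*, Differ. Uravn., **23**(1) (1987), 136–143.

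[4] J.R. Cannon, Y. Lin, S. Wang, *Determination of a control parameter in a parabolic partial differential equation*, J. Aust. Math. Soc. Ser. B, **33** (1991), 149–163.

[5] S.V. Koshkin, A.G. Ramm, *An inverse problem for an abstract evolution equation*, arXiv:math-ph/0104029 (2001).

[6] N.B. Kerimov, M.I. Ismailov, *Direct and inverse problems for the heat equation with a dynamic type boundary condition*, arXiv:1306.4772 (2013).

[7] M.I. Ismailov, S. Erkovan, *Inverse problem of finding the coefficient of the lowest term in two-dimensional heat equation with Ionkin-type boundary condition*, arXiv:1701.09034 (2017).

[8] N. Yılmaz, A. Kayacan, *A new smoothing algorithm to solve a system of nonlinear inequalities*, Fundam. J. Math. Appl., **6**(3) (2023), 137–146.
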